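# The Continuum Limit of Lipschitz Learning with Vector Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study lex-minimization on geometric graphs when the labels are vectors, as they are in multi-class learning. For each $p>2$ we give edge lengths under which lex-minimizers converge, along subsequences, to absolutely minimal Lipschitz extensions, provided that the covering radius $h$ of the sample and the neighborhood radius $\varepsilon$ satisfy $h=o(\varepsilon^p)$. This holds for all dimensions of the data and of the labels. We also prove a dimension-free interior bound on the slopes of the lex-minimizer.

The density condition is nearly sharp. In dimension $d\ge4$, the conclusion can fail with $h=O(\varepsilon^{p'})$ for every $p'<(1-1/d)p$. It can also fail on unweighted neighborhood graphs, at densities that suffice for real labels.

## 1 Introduction

Let $G=(V,E,\ell)$ be a graph with positive edge lengths, and let labels in $\mathbb R^m$ be given on a set $T$ of terminals. An extension $u:V\to\mathbb R^m$ of the labels gives each edge the slope

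$$|u(x)-u(y)|\,/\,\ell(x,y).$$

The *lex-minimizer* is the extension that makes the largest slope as small as possible, then the second largest, and so on.

Kyng, Rao, Sachdeva and Spielman (2015) proposed the lex-minimizer for regression with real labels. One of their reasons was its behavior on large samples. As unlabeled points are added, the 2-Laplacian minimizer collapses to a constant, while in their experiments the lex-minimizer does not degrade. This was later explained: on geometric graphs, real-valued lex-minimizers converge to the absolutely minimal Lipschitz extension (AMLE) of the labels.

The proofs of that fact rest on the order of the real line. With vector labels there is no comparison principle, and a small change in the labels can be amplified from one vertex to the next. We show that the continuum limit nevertheless holds on suitable graphs, and that it requires denser samples than it does for real labels.

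### 1.1 Contributions

Fix $q>2$. Let $V$ be a finite subset of a compact convex set $X\subset\mathbb R^d$, such that every point of $X$ is within distance $h$ of $V$. Join two vertices at distance $r\le2\varepsilon$ by an edge of length

$$\ell(r)=r\sqrt{1+(r/\varepsilon)^q}.\tag{1}$$

Set $p=2q/(q-2)$. Every $p>2$ arises in this way. We prove the following.

**Continuum limit:** If $\varepsilon\to0$ and $h=o(\varepsilon^p)$, then the lex-minimizers have uniformly convergent subsequences, and every limit is an AMLE (Theorem 4.5).

**Interior slope bound:** At distance $R$ from the terminals, the slopes are bounded, up to a constant and a small error, by the local oscillation of the solution divided by $R$. The bound holds on each sufficiently dense finite graph and does not depend on $d$ or $m$ (Theorem 4.3).

**Near-optimality of the exponent:** For $d\ge4$ and $p'<(1-1/d)p$, there are samples with $h=O(\varepsilon^{p'})$ on which no limit is even a minimal Lipschitz extension (Theorem 5.1). So $p$ is the best exponent that works in all dimensions.

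**Failure on unweighted graphs:** The same failure occurs on unweighted $\varepsilon$-neighborhood graphs with $h=O(\varepsilon^{9/8})$ (Theorem 5.2).

### 1.2 Relation to Prior Work

For real labels, the AMLE was introduced by Aronsson (1967) and proved unique by Jensen (1993). Peres et al. (2009) approximated it by tug-of-war games. Continuum limits of Lipschitz learning were proved by Calder (2019), Roith and Bungert (2023), and Bungert, Calder and Roith (2023). The last paper shows that $h=o(\varepsilon)$ suffices on the standard graphs.

The closest work is that of Sheffield and Smart (2012). They proved that vector-valued lex-minimizers, which they call tight extensions, exist and are unique on finite graphs. They also showed that vector-valued AMLEs need not be unique. Bačák et al. (2020) treated weighted graphs, obtained the lex-minimizer as a limit of graph $p$-Laplacian minimizers, and applied it to color images. Neither paper takes a limit of growing graphs.

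Naor and Sheffield (2012) constructed tree-valued AMLEs and asked whether Kirszbraun's theorem has an AMLE version. Hirn and Le Gruyer (2014) constructed approximate AMLEs. Theorem 4.5 gives, as a by-product, a positive answer to that question for compact convex Euclidean domains and finite-dimensional targets.

We use three earlier ideas.

- Lemma 3.4 is a stable, local form of the variance computation behind the theorem of Kirszbraun (1934).
- The last step of Theorem 4.5 applies one inequality twice, as in the proof that comparison with cones implies absolute minimality (Crandall, Evans and Gariepy, 2001; Naor and Sheffield, 2012, Proposition 7).
- The counterexamples chain together forced midpoints, as do the amplifier gadgets of Sheffield and Smart.

## 2 Notation and Basic Definitions

**Samples.** Throughout, $X\subset\mathbb R^d$ is compact and convex, and open sets, boundaries and balls are taken relative to $X$. A *sample* consists of a finite set $V\subset X$, a nonempty set $T\subseteq V$ of terminals, and numbers $0<h\le\varepsilon/10$ such that every point of $X$ is within $h$ of $V$. Its graph is the one defined by (1). We put

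$$\omega=(h/\varepsilon^p)^{2(q-2)/(q+2)}.$$

The letter $C$ denotes constants that depend only on $q$.

**Labels and levels.** The labels are the values on $T$ of an $L_0$-Lipschitz map $g:X\to\mathbb R^m$. We write $u$ for the lex-minimizer, which exists and is unique (Sheffield and Smart, 2012; Bačák et al., 2020).

The *level* $L(x)$ of a vertex is the largest slope of an edge at $x$. A neighbor $y$ is *tight* for $x$ if the edge $xy$ has slope $L(x)$. In that case $L(y)\ge L(x)$.

**Lipschitz constants.** For a map $f$ on $X$, let $\operatorname{Lip}(f,S)$ be its Lipschitz constant on $S$, and let

$$Lf(x)=\lim_{r\to0}\operatorname{Lip}(f,B(x,r)).$$

Given a nonempty closed set $A\subseteq X$, a Lipschitz map $f$ is an *AMLE* of $g|_A$ if $f=g$ on $A$ and

$$\operatorname{Lip}(f,\overline U)=\operatorname{Lip}(f,\partial U)\quad\text{for every open }U\subseteq X\setminus A.$$

**Convergence.** For a sequence of samples we write $V_n,T_n,u_n,L_n$, and so on. We say that $u_n$ converges to a map $u_\infty$ on $X$ if $\max_{V_n}|u_n-u_\infty|\to0$.

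## 3 Basic Properties of Vector Lex-Minimizers

The proofs for this section are in Appendix A. The first lemma is the standard local optimality condition, and it replaces max-min averaging.

**Lemma 3.1.** *All levels are at most $L_0$. If $x$ is a non-terminal with $L(x)>0$, then there is a random tight neighbor $Y$ of $x$ with $\mathbb E\,u(Y)=u(x)$.*

**Lemma 3.2.** *Any two vertices $x,y$ are joined by a path of length at most $(1+\gamma)|x-y|$ whose vertices lie within $h$ of the segment $[x,y]$. Here $\gamma$ depends only on $q$ and $h/\varepsilon$, and tends to $0$ with $h/\varepsilon$.*

Lemma 3.1 defines a random walk along which $u$ is a martingale and the level never decreases. We need the position of the walk to be nearly a martingale as well. For a tight neighbor $y$ of a vertex $x$ of positive level, write

$$r=|y-x|,\qquad \kappa=(r/\varepsilon)^q,\qquad \Delta=L(y)^2/L(x)^2-1\ge0.$$

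The lengths (1) penalize long edges, so a long edge can be tight only if the level rises along it.

**Lemma 3.3.** *If $\Delta\le1/4$, then $r\le\varepsilon$ and $\kappa\le4\Delta+100\,\omega r^2$.*

The next lemma is the main estimate. It says that, apart from a small error, the walk drifts only when its level rises.

**Lemma 3.4 (Drift).** *Let $x$ and $Y$ be as in Lemma 3.1, and suppose $\Delta\le1/4$ for all tight neighbors of $x$. Put $b=\mathbb E(Y-x)$ and $\sigma^2=\mathbb E|Y-x|^2$. Then*

$$|b|\le C_0\left(\sigma\sqrt{\mathbb E\Delta}+\sqrt\omega\,\sigma^2\right),$$

*where $C_0\ge1$ depends only on $q$.*

## 4 The Continuum Limit

The proofs for this section are in Appendix B. For $0<\theta\le1/3$, define

$$\eta(\theta)=\theta^2/(4C_0^2).$$

### 4.1 Regions of Nearly Constant Level

Where the level is nearly constant, the total drift of the walk is small. This gives a substitute for comparison with cones.

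**Lemma 4.1 (Escape).** *Let $W$ be a set of non-terminals, let $x\in W$, and suppose $\lambda=L(x)>0$. Fix $z\in X$, $c\in\mathbb R^m$ and $\rho\ge4\varepsilon$, and put $D(y)=|y-z|^2+\rho^2$. Assume that*

1. *$L^2\le(1+\eta(\theta))\lambda^2$ on $W$ and on all neighbors of $W$, and*
2. *$4C_0\sqrt{\omega D}<\theta$ on $W$.*

*Then some neighbor $y\notin W$ of $W$ satisfies*

$$|u(y)-c|^2-(1-2\theta)\lambda^2D(y)\ \ge\ |u(x)-c|^2-(1-\theta)\lambda^2D(x).$$

**Corollary 4.2.** *Let $x$ be a vertex with $L(x)>0$. Let $s\ge4\varepsilon$ satisfy $6C_0s\sqrt\omega<\theta$. Suppose that the closed ball $B(x,2s)$ contains no terminal, and that $L^2\le(1+\eta(\theta))L(x)^2$ at its vertices. Then some vertex $y$ with $s\le|y-x|\le2s$ satisfies*

$$|u(y)-u(x)|^2\ge(1-3\theta)L(x)^2|y-x|^2.$$

Thus a steep edge forces a steep pair of points at a much larger scale.

**Theorem 4.3.** *Suppose that $x$ is a vertex, that $B(x,R)$ contains no terminal, and that $CR\sqrt\omega\le1$. Then*

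$$L(x)\le\frac CR\Big(\operatorname{diam}u\big(V\cap B(x,R)\big)+\varepsilon L_0\Big).$$

### 4.2 Passing to the Limit

Consider a sequence of samples, with $X$ and $g$ fixed, such that

$$\varepsilon_n\to0,\qquad h_n=o(\varepsilon_n^p),\qquad T_n\to A\ \text{ in Hausdorff distance},\tag{2}$$

where $A$ is closed. Then $\omega_n\to0$. The following lemma rules out steep oscillations that disappear in the limit.

**Lemma 4.4.** *Assume (2), suppose that $u_n$ converges to $u_\infty$, and let $x\in X\setminus A$.*

*(a) If $x_n\in V_n$ and $x_n\to x$, then $\limsup L_n(x_n)\le Lu_\infty(x)$.*

*(b) There are $x_n\in V_n$ with $x_n\to x$ and $L_n(x_n)\to Lu_\infty(x)$.*

**Theorem 4.5.** *Under (2), every subsequence of the lex-minimizers has a further subsequence that converges. Every limit $u_\infty$ is an AMLE of $g|_A$. Moreover,*

$$Lu_\infty(x)\le C\operatorname{diam}u_\infty(B(x,R))/R\qquad\text{whenever }0<R<\operatorname{dist}(x,A).$$

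Suppose $X$ has nonempty interior and the unlabeled vertices are $n$ independent draws from a density bounded below on $X$. Then almost surely $h_n=O((\log n/n)^{1/d})$. So the density condition in (2) holds if $n\varepsilon_n^{pd}/\log n\to\infty$.

## 5 Failure on Sparser Samples

In this section $d\ge4$ and $X=[-2,2]^d$. The label map is the projection $P:\mathbb R^d\to\mathbb R^2$ onto the first two coordinates. Let $w=e_1+e_3$ and $A=\{0,w\}$. Since $\operatorname{Lip}(P,A)=1/\sqrt2$, every AMLE of $P|_A$ has Lipschitz constant $1/\sqrt2$.

**Theorem 5.1.** *For every $p'<(1-1/d)p$ there are samples with $\varepsilon_n\to0$, $h_n=O(\varepsilon_n^{p'})$ and $T_n\to A$, such that every subsequential limit of the lex-minimizers has Lipschitz constant at least $1$.*

**Theorem 5.2.** *The same conclusion holds, with $h_n=O(\varepsilon_n^{9/8})$, for the unweighted graphs that join vertices at distance at most $\varepsilon_n$.*

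The construction uses a thin tube of regular polygons. The first polygon is labeled and shrinks to the origin. In the label plane, each polygon consists of the midpoints of the sides of the previous one. Each polygon is also displaced slightly in the direction $e_3$.

The lex-minimizer is forced on one polygon after another. The polygons have so many sides that they barely shrink, and the tube carries the label $0$ all the way to $e_3$. The remaining vertices are placed so that their edges are less steep than those of the tube. Appendix C gives the details.

**Conclusion.** Vector-valued Lipschitz learning has absolutely minimal continuum limits on the graphs (1), and the sample density that guarantees this is determined up to a factor $1-1/d$ in the exponent. Three questions remain. We do not know whether the whole sequence in Theorem 4.5 converges. We do not know the exact exponent in a fixed dimension. Finally, our counterexamples use designed samples, and we do not know whether random samples fail at comparable densities.

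## Appendix A: Proofs of the Basic Properties

**Proof of Lemma 3.1.** Since $\ell(r)\ge r$, the extension $g|_V$ has all slopes at most $L_0$. Hence so does $u$.

Suppose that $u(x)$ is outside the convex hull of the values at the tight neighbors of $x$. Then some vector $e$ satisfies $\langle e,u(y)-u(x)\rangle>0$ for every tight $y$. Moving $u(x)$ slightly in the direction $e$ brings every slope at $x$ below $L(x)$ and changes no other slope. This contradicts lex-minimality. The coefficients of a convex combination give the law of $Y$. ∎

**Proof of Lemma 3.2.** Let $\mu=\sqrt{h\varepsilon}$. Cut $[x,y]$ into $\lceil|x-y|/\mu\rceil$ equal pieces. Replace each interior division point by a nearest vertex, and omit repetitions.

Each step has Euclidean length at most $\mu+2h\le2\varepsilon$, and the Euclidean lengths sum to at most $(1+2h/\mu)|x-y|$. So we may take

$$1+\gamma=(1+2h/\mu)\sqrt{1+((\mu+2h)/\varepsilon)^q}.\qquad∎$$

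**Proof of Lemma 3.3.** If $r<10h$, then $r\le\varepsilon$ and $\kappa\le1\le100h^2/r^2$.

Otherwise, take a vertex $x'$ within $h$ of the midpoint of $[x,y]$. Both $|x-x'|$ and $|x'-y|$ are at most $0.6r$. By the parallelogram law, their sum is at most $\sqrt{r^2+4h^2}$. The edges $xx'$ and $x'y$ have slope at most $L(y)$, and $0.6^q\le0.36$. The triangle inequality for $u$ therefore gives

$$1+\kappa\le F\cdot(1+0.36\kappa),\qquad F=(1+\Delta)(1+4h^2/r^2)\le1.3.$$

Hence $\kappa\le2(F-1)$. This shows both that $\kappa<1$, so $r\le\varepsilon$, and that $\kappa\le2\Delta+10h^2/r^2$.

In every case, either $\kappa\le4\Delta$ or $\kappa\le100h^2/r^2$. The second alternative means $r^{q+2}\le100h^2\varepsilon^q$, and then

$$\kappa/r^2=r^{q-2}\varepsilon^{-q}\le(100h^2\varepsilon^q)^{(q-2)/(q+2)}\varepsilon^{-q}\le100\,\omega.\qquad∎$$

**Proof of Lemma 3.4.** Let $Y'$ be an independent copy of $Y$, with corresponding quantity $\Delta'$. Put $\beta=q/2$ and

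$$\alpha=|Y-x|^2,\quad\alpha'=|Y'-x|^2,\quad t=\langle Y-x,Y'-x\rangle,\quad S=|Y-Y'|^2=\alpha+\alpha'-2t.$$

Since $\mathbb Eu(Y)=u(x)$ and $Y$ is tight,

$$\mathbb E|u(Y)-u(Y')|^2=2L(x)^2\,\mathbb E\big[\alpha+\varepsilon^{-q}\alpha^{1+\beta}\big].$$

By Lemma 3.3, $|Y-Y'|\le2\varepsilon$, so $Y$ and $Y'$ are equal or adjacent. Hence

$$|u(Y)-u(Y')|^2\le L(x)^2\big(1+\min(\Delta,\Delta')\big)\big(S+\varepsilon^{-q}S^{1+\beta}\big).$$

We have $\mathbb ES=2\sigma^2-2|b|^2$ and $\varepsilon^{-q}S^\beta\le2^q$. Also $\min(\Delta,\Delta')S\le2(\Delta'\alpha+\Delta\alpha')$. Combining these facts and using independence gives

$$2|b|^2\le\varepsilon^{-q}\,\mathbb E\big[S^{1+\beta}-\alpha^{1+\beta}-\alpha'^{\,1+\beta}\big]+C\sigma^2\,\mathbb E\Delta.\tag{3}$$

We claim that

$$S^{1+\beta}-\alpha^{1+\beta}-\alpha'^{\,1+\beta}\le-2(1+\beta)(\alpha^\beta+\alpha'^{\,\beta})\,t+C(\alpha^\beta\alpha'+\alpha'^{\,\beta}\alpha).\tag{4}$$

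By symmetry assume $\alpha\ge\alpha'$. Then $S\le4\alpha$ and $|S-\alpha|\le3\sqrt{\alpha\alpha'}$. Taylor's theorem at $\alpha$ gives

$$S^{1+\beta}\le\alpha^{1+\beta}+(1+\beta)\alpha^\beta(\alpha'-2t)+C\alpha^\beta\alpha'.$$

Since $\alpha'^{\,\beta}|t|\le\alpha^\beta\alpha'$, this proves (4).

The term containing $t$ in (4) factors under expectation:

$$\varepsilon^{-q}\,\mathbb E[\alpha^\beta t]=\big\langle\mathbb E[\kappa\,(Y-x)],\,b\big\rangle.$$

As $\kappa\le1$, its absolute value is at most $|b|\,\sigma\sqrt{\mathbb E\kappa}$. So (3) and (4) give

$$2|b|^2\le C|b|\,\sigma\sqrt{\mathbb E\kappa}+C\sigma^2(\mathbb E\kappa+\mathbb E\Delta).$$

It follows that $|b|^2\le C\sigma^2(\mathbb E\kappa+\mathbb E\Delta)$. By Lemma 3.3, $\mathbb E\kappa\le4\,\mathbb E\Delta+100\,\omega\sigma^2$, which completes the proof. ∎

## Appendix B: Proofs for the Continuum Limit

**Proof of Lemma 4.1.** Let $\eta=\eta(\theta)$ and $K=\theta/\eta=4C_0^2/\theta$. Define

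$$H(y)=(1-\theta)\lambda^2-K\big(L(y)^2-\lambda^2\big),\qquad\Phi(y)=|u(y)-c|^2-H(y)D(y).$$

If $y$ lies in $W$ or is a neighbor of $W$, and $L(y)\ge\lambda$, then

$$(1-2\theta)\lambda^2\le H(y)\le(1-\theta)\lambda^2.\tag{5}$$

Fix $y\in W$ with $L(y)\ge\lambda$. Its tight neighbors have $\Delta\le\eta\le1/4$. Let $Y,b,\sigma$ be as in Lemma 3.4, applied at $y$, and write $D=D(y)$ and $\delta=\mathbb E\Delta$. Then

$$\mathbb E|u(Y)-c|^2\ge|u(y)-c|^2+\lambda^2\sigma^2,\qquad\mathbb ED(Y)\le D+\sigma^2+2\sqrt D\,|b|.$$

The function $\sqrt{D(\cdot)}$ is $1$-Lipschitz, and $|Y-y|\le\varepsilon\le\sqrt D/4$. So $D(Y)\ge D/2$. Also $H(Y)=H(y)-KL(y)^2\Delta$. With (5), these facts give

$$\mathbb E\Phi(Y)-\Phi(y)\ge\lambda^2\Big(\theta\sigma^2-2\sqrt D\,|b|+\tfrac K2D\delta\Big).$$

By Lemma 3.4, the arithmetic-geometric mean inequality and assumption 2,

$$2\sqrt D\,|b|\le2C_0\sigma\sqrt{D\delta}+2C_0\sqrt{\omega D}\,\sigma^2<\tfrac\theta2\sigma^2+\tfrac{2C_0^2}\theta D\delta+\tfrac\theta2\sigma^2.$$

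Hence $\mathbb E\Phi(Y)>\Phi(y)$. So some tight neighbor of $y$ has strictly larger $\Phi$, and its level is at least $\lambda$.

Starting from $x$, move repeatedly to such a neighbor. The graph is finite, so we reach a vertex $y\notin W$ with $\Phi(y)\ge\Phi(x)$. Now apply (5) at $y$. ∎

**Proof of Corollary 4.2.** Apply Lemma 4.1 to the set of vertices at distance less than $s$ from $x$, with $z=x$, $c=u(x)$ and $\rho=s$. The resulting vertex has $s\le|y-x|\le2s$ and

$$|u(y)-u(x)|^2\ge L(x)^2\big((1-2\theta)|y-x|^2-\theta s^2\big).\qquad∎$$

**Proof of Theorem 4.3.** Assume $L(x)>0$. Take $\theta=1/4$, and define $t\in(0,1)$ by $(1-t)^{-2}=1+\eta(\theta)$.

Let $x'$ maximize $L(y)(R-|y-x|)$ over the vertices with $|y-x|<R$. Put $\tau=R-|x'-x|$ and $s=t\tau/2$. Then $RL(x)\le\tau L(x')$, and all levels in $B(x',2s)$ are at most $L(x')/(1-t)$.

If $s<4\varepsilon$, then $RL(x)\le8\varepsilon L_0/t$. Otherwise Corollary 4.2 applies at $x'$, because $CR\sqrt\omega\le1$. It gives

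$$\operatorname{diam}u(V\cap B(x,R))\ge sL(x')/2\ge tRL(x)/4.\qquad∎$$

**Proof of Lemma 4.4.** (a) Suppose $L_n(x_n)\ge\lambda>0$ along a subsequence. Fix $\theta<1/3$ and $0<R<\operatorname{dist}(x,A)$. Choose $N$ with $(1+\eta(\theta))^N\lambda^2>L_0^2$, and put $s=R/(2N+2)$.

For $0\le j\le N$, let $M_j$ be the largest level of a vertex within distance $(2j+1)s$ of $x$. For large $n$ we have $M_0\ge\lambda$ and $M_N\le L_0$. So some $j<N$ satisfies $M_{j+1}^2\le(1+\eta(\theta))M_j^2$.

For large $n$, Corollary 4.2 applies at a vertex attaining $M_j$. It gives two vertices $y_n,y_n'\in B(x,R)$, at distance at least $s$ from each other, with

$$|u_n(y_n)-u_n(y_n')|\ge\sqrt{1-3\theta}\;\lambda\,|y_n-y_n'|.$$

Since $s$ does not depend on $n$, we get $\operatorname{Lip}(u_\infty,B(x,R))\ge\sqrt{1-3\theta}\,\lambda$. Let $R$ and $\theta$ tend to $0$.

(b) By Lemma 3.2, for every $R>0$,

$$Lu_\infty(x)\le\operatorname{Lip}(u_\infty,B(x,R))\le\liminf_n\ \max_{V_n\cap B(x,2R)}L_n.$$

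A diagonal choice gives $x_n\to x$ with $\liminf L_n(x_n)\ge Lu_\infty(x)$. Part (a) gives the reverse bound. ∎

**Proof of Theorem 4.5.** By Lemmas 3.1 and 3.2, $u_n$ is $(1+o(1))L_0$-Lipschitz on $V_n$. It agrees with $g$ on $T_n$. The Arzelà–Ascoli argument gives convergent subsequences, and every limit is $L_0$-Lipschitz and agrees with $g$ on $A$.

Pass to a convergent subsequence and write $f=u_\infty$. The bound on $Lf$ follows from Theorem 4.3 and Lemma 4.4(b).

*Reduction to a local constant.* Let $U\subseteq X\setminus A$ be open and nonempty, and let $\lambda^*=\sup_ULf$. If a segment joining two points of $\overline U$ meets $\partial U$, cut it at the first and last points where it does so. This shows that

$$\operatorname{Lip}(f,\overline U)\le\max\{\lambda^*,\operatorname{Lip}(f,\partial U)\}.$$

It remains to prove $\operatorname{Lip}(f,\partial U)\ge\lambda^*$, and we may assume $\lambda^*>0$.

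*Escape in the limit.* Fix $0<\theta<1/9$. Choose $x\in U$ such that $\lambda=Lf(x)$ satisfies $(\lambda^*)^2<(1+\eta(\theta))\lambda^2$. We claim that for each $\vartheta\in\{\theta,3\theta\}$, $z\in X$ and $c\in\mathbb R^m$, some $y\in\partial U$ satisfies

$$|f(y)-c|^2-(1-2\vartheta)\lambda^2|y-z|^2\ge|f(x)-c|^2-(1-\vartheta)\lambda^2|x-z|^2.\tag{6}$$

Take $x_n\to x$ as in Lemma 4.4(b). For small $\rho>0$, let

$$W_n=\{y\in V_n:\operatorname{dist}(y,X\setminus U)>\rho\}.$$

For large $n$, the set $W_n$ contains $x_n$ and no terminal. Together with its neighbors, it lies in a fixed compact subset of $U$. By Lemma 4.4(a), the levels on that compact set are at most $\lambda^*+o(1)$. Since $\eta(\vartheta)\ge\eta(\theta)$ and $\omega_n\to0$, Lemma 4.1 applies with parameter $\vartheta$ for large $n$.

The vertex it provides has distance between $\rho-2\varepsilon_n$ and $\rho$ from $X\setminus U$. Letting $n\to\infty$ and then $\rho\to0$, along subsequences, proves (6).

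*Two applications.* First use (6) with $\vartheta=\theta$, $z=x$ and $c=f(x)$. This gives $y\in\partial U$ with

$$|f(y)-f(x)|^2\ge(1-2\theta)\lambda^2|y-x|^2.$$

Next use (6) with $\vartheta=3\theta$, $z=y$ and $c=f(y)$. This gives $y'\in\partial U$ with

$$|f(y')-f(y)|^2-(1-6\theta)\lambda^2|y'-y|^2\ge\theta\lambda^2|x-y|^2>0.$$

Therefore $y'\ne y$, and $\operatorname{Lip}(f,\partial U)^2\ge(1-6\theta)\lambda^2$. Letting $\theta\to0$ completes the proof. ∎

## Appendix C: Proofs for Sparser Samples

We call the first two coordinates *lateral* and the others *vertical*. For a pair of points, $a$ denotes their lateral distance and $z$ their vertical distance. All asymptotic statements refer to $\varepsilon\to0$ and are uniform in the ring index $j$.

### C.1 The Construction

The construction has parameters $r,\nu\to0$, integers $N\to\infty$ and $J=(1+o(1))/(\nu r)$, and gaps $z_0,\dots,z_{J-1}$. In both applications they will satisfy

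$$J/N^2\to0,\qquad Nr\to0,\qquad z_j=(1+o(1))\nu r.\tag{7}$$

**The tube.** For $0\le j\le J$, *ring* $j$ has $N$ points. Their lateral radius and angles are

$$R_j=\frac{r\cos^j(\pi/N)}{\sin(\pi/N)},\qquad\frac{(2i+j)\pi}N\quad(0\le i<N).$$

Their third coordinate is $z_0+\dots+z_{j-1}$, and their remaining coordinates are $0$.

Under $P$, each point of ring $j+1$ is the midpoint of two consecutive points of ring $j$. Call the pairs joining it to these two points *tube edges*. Their lateral distance is

$$r_j=r\cos^j(\pi/N)=(1-o(1))r.$$

By (7), ring $0$ converges to the origin and ring $J$ converges to $e_3$.

**The background.** Put

$$s=5\nu r,\qquad t=\lceil\nu^{-2/d}\rceil,\qquad f=ts,\qquad M=\lceil1.5r/f\rceil.$$

For small $\nu$ we have $M\le\nu^{-(1-2/d)}$, and so $M^2\le t^{d-2}$. Choose an injection

$$\phi:(\mathbb Z/M)^2\to\{0,\dots,t-1\}^{d-2}.$$

The background consists of those points

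$$\Big(fi,\ fk+s\big(\phi(i\bmod M)+\tfrac12\mathbf 1\big)\Big),\qquad i\in\mathbb Z^2,\ k\in\mathbb Z^{d-2},$$

that lie in $X$.

Let $V$ be the union of the tube and the background. Every closed grid cube of side $f$ in $X$ contains a background point, so we may take

$$h=O(f)=O(r\nu^{1-2/d}).\tag{8}$$

The terminals are ring $0$ and a background point nearest to $w$. They converge to $A$.

**Lemma C.1.** *For small $\varepsilon$, every pair of distinct vertices that is not a tube edge satisfies one of the following:*

1. *$a\ge1.5r$;*
2. *$z\ge2.25\nu r$;*
3. *$a=o(r)$ and $z\ge\nu r$.*

**Proof.** Consider two background points with $a<1.5r$. Their indices $i$ are either equal or distinct modulo $M$. In both cases some vertical coordinate differs by a nonzero multiple of $s$, so $z\ge s$.

A background point and a tube point differ by at least $s/2=2.5\nu r$ in the fourth coordinate.

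Now consider two tube points. If their ring indices differ by at least $3$, then $z\ge(3-o(1))\nu r$. If their angles differ by at least $2\pi/N$, then $a\ge2R_J\sin(\pi/N)=(2-o(1))r$.

Their angular difference, in units of $\pi/N$, has the parity of the difference of their ring indices. So the only remaining pairs are tube edges and points at the same angle in rings $j$ and $j+2$. The latter have $a=R_j\sin^2(\pi/N)=o(r)$ and $z=(2+o(1))\nu r$. ∎

**Lemma C.2.** *Consider any graph on $V$ with positive lengths that contains the tube edges. Suppose that, under $P$, all tube edges between rings $j$ and $j+1$ have slope $\lambda_j$, where $\lambda_0\ge\dots\ge\lambda_{J-1}$. Suppose that every other edge has slope at most $\lambda_{J-1}$. Then the lex-minimizer equals $P$ on the tube.*

**Proof.** We have $u=P$ on ring $0$. Suppose that $u=P$ on rings $0,\dots,j$, with $j<J$. The edges inside these rings have the same slopes under $u$ and $P$, so they can be omitted from the lexicographic comparison. All other edges have slope at most $\lambda_j$ under $P$, and hence also under $u$.

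Thus the value of $u$ at a point of ring $j+1$ is within $r_j$ of each of the values at its two tube neighbors in ring $j$. Those values are at distance $2r_j$. So it is their midpoint, which is the value of $P$. ∎

Whenever Lemma C.2 applies, every limit satisfies $u_\infty(e_3)=0$ and $u_\infty(w)=(1,0)$. Since $|w-e_3|=1$, its Lipschitz constant is at least $1$. It remains to choose the parameters.

### C.2 Choice of Parameters

**Proof of Theorem 5.1.** Fix $1<\xi<p/2$, and put

$$r=\varepsilon^\xi,\qquad\nu=(r/\varepsilon)^{q/2},\qquad N=\lceil(r^3\nu)^{-1/4}\rceil,\qquad J=\lceil1/(\nu r)\rceil.$$

The condition $\xi<p/2$ says that $r/\nu\to0$. Hence

$$J/N^2=O\big((r/\nu)^{1/2}\big)\to0,\qquad Nr=O\big((r/\nu)^{1/4}\big)\to0.$$

Under $P$, an edge with $a=0$ has slope $0$. An edge with $a>0$ has slope $(1+E)^{-1/2}$, where

$$E(a,z)=\Big(1+\frac{z^2}{a^2}\Big)\Big(1+\frac{(a^2+z^2)^{q/2}}{\varepsilon^q}\Big)-1\ \ge\ \frac{z^2}{a^2}+\Big(\frac a\varepsilon\Big)^q.$$

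We have $E(r_j,0)\le\nu^2$ and $E(r_j,2\nu r)\ge4\nu^2$. So we can choose $z_j\in(0,2\nu r)$ with $E(r_j,z_j)=2\nu^2$. Then $(r_j^2+z_j^2)^{q/2}\varepsilon^{-q}=(1+o(1))\nu^2$, which forces $z_j=(1+o(1))\nu r$. Thus (7) holds.

The tube edges have Euclidean length $(1+o(1))r<2\varepsilon$, so they are edges of the graph. They all have slope $(1+2\nu^2)^{-1/2}$.

Every other edge with $a>0$ has $E\ge2\nu^2$, by Lemma C.1:

- In case 1, $(a/\varepsilon)^q\ge2.25\nu^2$.
- In case 2 with $a<1.5r$, we have $z^2/a^2\ge2.25\nu^2$.
- In case 3, $z^2/(a^2\nu^2)\to\infty$.

So Lemma C.2 applies. By (8), $h=O(\varepsilon^{p''})$, where

$$p''=\xi+(\xi-1)\frac q2\Big(1-\frac2d\Big).$$

As $\xi$ increases to $p/2$, the exponent $p''$ increases to $(1-1/d)p$. Choose $\xi$ with $p''\ge p'$. ∎

**Proof of Theorem 5.2.** Give all edges length $\varepsilon$, and put

$$\nu=\varepsilon^{1/4},\qquad r=\varepsilon\sqrt{1-\nu^2},\qquad z_j=\nu\varepsilon,\qquad N=\lceil\varepsilon^{-15/16}\rceil,\qquad J=\lceil1/(\nu\varepsilon)\rceil.$$

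Then (7) holds, and in fact $J/N^2=O(\varepsilon^{5/8})=o(\nu^2)$. So for small $\varepsilon$,

$$\varepsilon^2(1-2\nu^2)\le r_j^2\le\varepsilon^2(1-\nu^2).$$

In particular $r_j^2+z_j^2\le\varepsilon^2$, so the tube edges are edges of the graph. Their slopes $r_j/\varepsilon$ decrease with $j$.

We check the other pairs using Lemma C.1:

- In case 1, the pair is not an edge.
- In case 2, an edge has $a^2\le\varepsilon^2-5\nu^2r^2\le\varepsilon^2(1-4\nu^2)$.
- In case 3, $a=o(\varepsilon)$.

So every other edge is less steep than every tube edge, and Lemma C.2 applies. Finally, (8) and $d\ge4$ give $h=O(\varepsilon\nu^{1/2})=O(\varepsilon^{9/8})$. ∎
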